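# Sharp Iteration Bounds for the Modified Policy Iteration Method under Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Yekkehkhany, Feng, and Lavaei studied modified policy iteration when each evaluation step is replaced, with a fixed probability, by an adversarial step that may expand the error. They bounded the number of iterations by the waiting time for $N$ consecutive successes in Bernoulli trials, where $N$ is the worst-case iteration count of exact policy iteration. This bound is exponential in $N$ because it treats every inaccurate evaluation as a total loss of progress. We show that such a loss can be forced. For discount factors near one, we construct deterministic two-action Markov decision processes on which the time to reach the optimal policy equals such a waiting time on every sample path. With discount factor $1-N^{-2}$ and an expansion factor at or near one, a variant has $O(N)$ states and a constant action gap, meets all hypotheses of their theorem, and needs $e^{\Omega(N)}$ iterations. We also find the exact limit of the worst-case expected time at the critical evaluation depth, both in this near-undiscounted regime and when the gap vanishes with the discount and attack parameters fixed. For fixed discount and attack parameters and a large admissible depth $K$, we improve the bound to $N+O(\sqrt{K\log K})$ with high probability, and show that the exponent $1/2$ is optimal.**

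***Index Terms*— Markov Decision Process; Modified Policy Iteration; Contraction-expansion Mapping; Lower Bounds.**

## I. Introduction and Related Work

Large Markov decision processes (MDPs) are often solved by modified policy iteration, which alternates a greedy improvement with $K$ inexpensive evaluation steps [1]. When these steps run on remote servers, some of them may be corrupted. Yekkehkhany, Feng, and Lavaei [2] model this by letting each step contract the evaluation error with probability $p$, and otherwise letting an adversary expand it by a bounded factor.

Their first theorem gives a depth $K$ at which, with probability at least $1-a$, an evaluation is too accurate to alter the next improvement. Their second theorem waits for $N$ accurate evaluations in a row, where $N$ bounds the length of exact policy iteration from any initial policy. The mean of this waiting time is
$$F_N(a)=\frac{(1-a)^{-N}-1}{a}=\sum_{j=1}^N(1-a)^{-j}. \tag{1}$$

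There are two reasons to expect (1) to be far too large. First, a failed evaluation typically exceeds its tolerance only slightly, whereas the argument allows it to erase all progress. Second, the adversary can only rescale an error that already exists. The failure probability is computed as if every evaluation started at the largest possible distance from its target, which seems hard to sustain for exponentially many iterations.

Earlier work does not settle the matter. The companion paper [3] gives upper bounds for attacked value iteration, and [4] analyzes policy iteration with a deterministic relative tolerance. Bertsekas and Tsitsiklis [5, Example 6.4] and Lesner and Scherrer [6] prove that the loss bounds for approximate policy iteration and its modified version are tight. In their examples, an error of fixed size is available in every iteration. Our first construction borrows their device of making increasingly costly loops look attractive through errors of opposite signs. We also use the familiar fact that policy iteration can advance along a chain one state at a time. The lower bounds of [7]–[9] make $N$ itself large, while here $N$ is small and the attack causes the delay. We know of no earlier lower bound matching (1).

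In this paper, we show that the waiting-time bound is attained.

- Theorem 1 gives deterministic MDPs on which an error barely above the tolerance cancels all progress, and also supplies the large initial error that later attacks need.
- Theorem 2 gives a construction for any fixed discount factor and attack parameters, at the price of a small action gap.
- Corollaries 1–3 deduce the exact limit of the worst case in two regimes, an exponential lower bound under the hypotheses of [2], and, for discount and expansion factors tending to one, the optimality of the constant inside the logarithm in the depth threshold of [2].
- Theorem 3 identifies the improvement that is possible when the discount factor and attack parameters are fixed.

Section II states the model. Section III contains the results and proofs. Section IV evaluates two instances, and Section V concludes.

## II. Problem Statement and Preliminaries

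Consider a finite MDP with rewards bounded in absolute value by $R$ and discount factor $q\in(0,1)$. Put $H=1/(1-q)$. A deterministic stationary policy $\mu$ has reward vector $r_\mu$, transition matrix $P_\mu$, and value $V^\mu$. The Bellman optimality operator is $\mathcal T$, its fixed point is $V^*$, and all norms are infinity norms.

Two parameters describe the difficulty of the MDP. The *gap* $\delta$ is the smallest positive difference, over all policies $\mu$ and all states, between the best action value computed from $V^\mu$ and another action value at the same state. The number $N$ is such that exact policy iteration reaches an optimal policy within $N$ improvements, from every initial policy and however ties are broken.

The attacked method of [2] has parameters $p\in(0,1)$, $Q\ge1$, and $K$. It starts from a policy $\mu_0$ and a vector $V_{0,0}$ with $\|V_{0,0}\|\le RH$. We call its outer iterations *rounds*. In round $n\ge 0$, each step $k=1,\dots,K$ is independently *honest* with probability $p$, in which case
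$$V_{n,k}=r_{\mu_n}+qP_{\mu_n}V_{n,k-1}.$$
Otherwise the step is *attacked*, and the adversary returns any vector satisfying
$$\|V_{n,k}-V^{\mu_n}\|\le Q\|V_{n,k-1}-V^{\mu_n}\|,\qquad \|V_{n,k}\|\le RH. \tag{2}$$
Then $\mu_{n+1}$ is greedy for $V_{n,K}$, and $V_{n+1,0}=\mathcal TV_{n,K}$. The adversary knows the MDP but does not know which future steps will be attacked.

Let $\tau$ be the first $n$ for which $\mu_n$ is optimal, with the loop run indefinitely. Let $\nu$ be the first $n$ that passes the stopping test $\|V_{n+1,0}-V_{n,K}\|<\epsilon$. Throughout, $\epsilon=(1+q)\delta/(2q)$, the value at which the two accuracy requirements of [2] coincide. Define
$$\lambda=-p\log q-(1-p)\log Q,\quad b=\log\frac Qq,\quad \sigma=b\sqrt{p(1-p)},\quad \theta=\frac{\delta}{4qRH},$$
and assume $\lambda>0$ and $\theta<1$. For $a\in(0,1)$, the hypothesis of [2, Theorems 1 and 2] is that
$$K\ge\max\left\{\frac{b^2\log(1/a)}{2(\lambda-L)^2},\ \frac{\log(1/\theta)}{L}\right\}$$
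for some $L\in(0,\lambda)$. The best choice is $L=\log(1/\theta)/K$, so the hypothesis is equivalent to
$$z_K:=\frac{\lambda K-\log(1/\theta)}{\sigma\sqrt K}\ \ge\ z(a):=\sqrt{\frac{\log(1/a)}{2p(1-p)}}. \tag{3}$$

Within a round, put $B_k=q$ if step $k$ is honest and $B_k=Q$ otherwise, and let
$$\alpha=\mathbb P\{B_1\cdots B_K\ge\theta\}.$$
By Hoeffding's inequality, (3) implies $\alpha\le a$. Let $W_N(x)$ be the number of independent trials, each failing with probability $x$, needed to complete $N$ consecutive successes. Its mean is $F_N(x)$, and a union bound gives
$$\mathbb P\{W_N(x)\le t\}\le t(1-x)^N. \tag{4}$$
The following lemma is the argument of [2] in our notation.

*Lemma 1:* For every MDP and adversary, $\tau\le W_N(\alpha)$ and $\nu<W_{N+1}(\alpha)$.

*Proof:* Call a round *accurate* if its final error is less than $\delta/(2q)=2RH\theta$. Every round starts with error at most $2RH$, so it is accurate when $B_1\cdots B_K<\theta$. In an accurate round each action value is perturbed by less than $\delta/2$, so the improvement is an exact one. Hence $N$ consecutive accurate rounds produce an optimal policy. One more gives $\|\mathcal TV_{n,K}-V_{n,K}\|\le(1+q)\|V_{n,K}-V^*\|<\epsilon$. ■

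## III. Worst-Case Attacks and Analysis for the Modified Policy Iteration Method

The second constraint in (2) caps the error, so the lower bounds use the clipped products
$$u_0=1,\qquad u_k=\min\{1,B_ku_{k-1}\}=\min_{0\le j\le k}B_{j+1}\cdots B_k.$$
Given $x>0$ and $1\le d\le K$, call a round *strong* if $u_K\ge x$, one of its first $d$ steps is attacked, and one of its last $d$ steps is attacked. Rounds are strong independently, with probability
$$\beta_d(x)\ge\mathbb P\{u_K\ge x\}-2p^d. \tag{5}$$
In waiting times with parameter $\beta_d(x)$, the failures are the strong rounds.

Both constructions have two actions per state. Where only one action is described, the two coincide. Both contain an absorbing state $s^\circ$ with reward $R$ that no other state can reach. The adversary stores error at $s^\circ$ without affecting any decision.

*Lemma 2:* Consider a round with policy $\mu$ and initial vector $V_0$. Let $e$ satisfy $e(s^\circ)=0$, $\|e\|\le\xi$, and $P_\mu e=\varsigma e$ with $\varsigma\in\{1,-1\}$. Suppose that $|V^\mu(s)|+\xi q^{-d}\le RH$ for all $s\ne s^\circ$, and that for some $D\in[\xi/x,\,2RH]$,
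$$\|(qP_\mu)^k(V_0-V^\mu)\|\ge q^kD\qquad(0\le k<d). \tag{6}$$
Then the adversary can make the final error, away from $s^\circ$, equal to $e$ if the round is strong, and equal to zero if the round contains an attack but is not strong.

*Proof:* If the first attack comes after step $d$, the adversary always returns $V^\mu$. Otherwise, at each attacked step $k$, it returns
$$V^\mu-Du_k\mathbf 1_{s^\circ}+\chi_k(\varsigma q)^{-(K-k)}e,$$
where $\chi_k=1$ if $K-k<d$ and $u_kq^{K-k}\ge x$, and $\chi_k=0$ otherwise. This vector has norm at most $RH$. Its error has norm $Du_k$, since $\chi_k=1$ implies $\xi q^{-(K-k)}\le Du_k$.

The preceding error has norm at least $Du_{k-1}$. At the first attack, this is (6). At later attacks, it holds because an honest step multiplies both the clipped product and the error at $s^\circ$ by $q$. Since $u_k\le Qu_{k-1}$, the move obeys (2).

At the last attacked step, $u_K=u_kq^{K-k}$, so $\chi_k=1$ exactly when the round is strong. The remaining honest steps turn the last term into $\chi_ke$. ■

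We use two further facts in both constructions. If $q^K<\theta$, then a round without attacks is accurate. If $V_{0,0}=-RH\mathbf 1$, then (6) holds in round $0$ because of the state $s^\circ$. We always use this initial vector.

In the first theorem, $m$ sets the ratio $R/\delta$, and $g$ trades exactness for size.

*Theorem 1:* Let $m,N,g,d$ be positive integers with $g\le N$, $d\le\min\{K,H/2\}$, and
$$\eta:=\frac{(m+2)N}{H}\le\frac14,\qquad q^K<\theta:=\frac1{2q(mH+4)}.$$
There is a deterministic two-action MDP with $\delta=1$, $R=m/2+2/H$, and at most
$$(m+\lceil N/g\rceil)\,N\,(3m+d+2)$$
states, on which exact policy iteration needs exactly $N$ improvements in the worst case. For a suitable initialization and adversary, and with $\beta=\beta_d((1+5\eta)\theta)$, every sample path satisfies
$$\nu\ge\tau\ge W_{N-g+1}(\beta).$$
If $g=1$, then $\tau=W_N(\beta)$.

*Proof:* Away from $s^\circ$, each reward is $m/2$ minus a cost in $[0,m]$. We work with the discounted cost $J^\mu=mH/2-V^\mu$.

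*Step 1: The MDP.* Take $M=m+\lceil N/g\rceil$ disjoint copies of the following chain, indexed modulo $M$. A copy has a *root*, which is a cycle of two states with zero cost, and *blocks* $i=1,\dots,m$. Block $i$ has *positions* $x_{i,0},\dots,x_{i,N-1}$ and an extra state $x'_{i,0}$. One root state is named $x_{0,N-1}$. Put
$$w_{i,j}=iH-(m+2)j,\qquad\text{so that}\qquad qw_{i,j-1}\ge w_{i,j}+2. \tag{7}$$
The actions are as follows.

- The two *heads* $x_{i,0}$ and $x'_{i,0}$ can each *link* to $x_{i-1,N-1}$ at cost $0$, or *loop* to the other head at cost $i$.
- For $j\ge1$, position $x_{i,j}$ can *link* to $x_{i,j-1}$ at cost $0$, or *quit* into its own cycle of two states. Quitting costs $w_{i,j}/H$ immediately and at every later step, so its discounted cost is $w_{i,j}$.
- Each position of block $m$ has its own *delay line* $s_d\to\cdots\to s_1\to x_{m,j}$ of zero cost.

A copy has $2+m(3N-1)+dN$ states, which gives the stated size. The only optimal policy links everywhere.

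*Step 2: The gap and exact policy iteration.* Fix any policy $\mu$ and block $i$. Linking at a head has discounted cost $y=qJ^\mu(x_{i-1,N-1})\le(i-1)H$. The value of $J^\mu$ at a head is one of $y$, $i+qy$, and $iH$, each of which is at least $y$. Thus linking beats looping by at least
$$i-(1-q)y\ge1. \tag{8}$$
The margin equals the left side of (8) when both heads link. It equals $iH-y\ge H$ when both loop.

Call a position $j\ge1$ *blocked* if both heads loop or some earlier position of the same block quits. In that case (7) gives $J^\mu(x_{i,j-1})\ge w_{i,j-1}$, so quitting wins by at least $2$. Otherwise $J^\mu(x_{i,j-1})\le(i-1)H+m$, so linking wins by at least $H-(m+2)N+2\ge2$. Equality in (8) occurs in block $1$, so $\delta=1$.

After one exact improvement all heads link, and after $j+1$ improvements all positions up to $j$ link. Hence $N$ improvements suffice.

We label certain configurations of a block by an *age*. At age $1$, both heads loop and all other positions link. At age $A\ge2$, both heads link, and position $j\ge1$ links exactly when $j\le A-2$. An exact improvement increases the age by one. A block is *healed*, meaning that it links everywhere, exactly when its age is at least $N+1$. In particular, $N$ improvements can be necessary.

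*Step 3: The schedule.* A round is *eligible* if it comes at least $g$ rounds after the previous strike, and a *strike* is an eligible round that is strong for $x=(1+5\eta)\theta$. Let $t_1<t_2<\cdots$ be the strikes, preceded by fictitious strikes $t_\ell=g\ell-1$ for $\ell\le0$. Strike $\ell$ *targets* block $i$ of copy $\ell-i$, for each $i=1,\dots,m$. These $m$ copies are distinct.

Let $t_*\ge-1$ be the first strike that is followed by $N$ rounds without a strike. Consecutive strikes up to $t_*$ are between $g$ and $N$ rounds apart. Put
$$\xi=\frac{1+\eta}{2q},\qquad D=(m-\eta)H.$$
We maintain the following invariant for $0\le n\le t_*+N+1$.

> Under $\mu_n$, each block has age $n-t_\ell$, where $t_\ell<n$ is the latest strike that targeted it. Every earlier round ended with error at most $\xi$ away from $s^\circ$.

We choose $\mu_0$ so that the invariant holds for $n=0$. In rounds that are not eligible, the adversary returns $V^{\mu_n}$ at every attack. In eligible rounds it uses Lemma 2.

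To check the numerical hypotheses of that lemma, note that $H\ge12$ and $q^d\ge1-d/H\ge1/2$. Hence $\xi<1$ and $|V^\mu|+\xi q^{-d}\le mH/2+2=RH$ away from $s^\circ$. Also $D\le2RH$. Finally, $4/H\le4\eta/3$ and $\eta\le1/4$ give
$$\frac{\xi}{D\theta}=\frac{(1+\eta)(m+4/H)}{m-\eta}\le\frac{(1+\eta)(1+4\eta/3)}{1-\eta}\le1+5\eta.$$

A round that is not a strike is then accurate, and it increases every age by one. It remains, for $n\le t_*+N$, to verify (6) and to supply an error vector that resets the targeted blocks.

*Step 4: Every round starts with a large error.* Let $n\ge1$, and let $\ell$ be the smallest index with $n-t_\ell\le N+1$. Since $n-t_{\ell-1}\ge N+2$ and $t_\ell-t_{\ell-1}\le N$, the integer $j=n-t_\ell-2$ lies in $[0,N-1]$.

Consider copy $\ell-m$. After strike $\ell$, it is next targeted by strike $\ell+1+\lceil N/g\rceil$, which cannot occur before round $t_\ell+N+1\ge n$. Under $\mu_n$, its first $m-1$ blocks therefore have age at least $N+2$, and its last block has age $j+2$. Under $\mu_{n-1}$, its last block has age $j+1$. It follows that
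$$J^{\mu_{n-1}}(x_{m,j})=w_{m,j},\qquad J^{\mu_n}(x_{m,j})=0.$$
On the delay line of this position, the initial error of round $n$ at $s_1$ thus has magnitude at least
$$q(w_{m,j}-\xi)\ge w_{m,N-1}-m-1\ge D.$$
After $k<d$ honest steps, this error has been multiplied by $q^k$ and moved to $s_{k+1}$. This proves (6).

*Step 5: A small error resets the targets.* Let round $n$ be eligible, and let $\ell$ now be the index of the next strike. Fix $i$ and consider copy $\ell-i$. Its blocks $i,\dots,m$ were last targeted by strikes of index at most $\ell-1-\lceil N/g\rceil$, so they are healed.

If $i\ge2$, then block $i-1$ was targeted by strike $\ell-1$, so it has age at most $N$. The path from $x_{i-1,N-1}$ under $\mu_n$ then ends in a cycle belonging to block $i-1$, and its cost is at least $w_{i-1,N-1}$. This gives $y>(i-1)H-(m+2)N$ in (8). Hence linking wins at the heads of block $i$ by less than $1+\eta$. For $i=1$ the margin is $1$, so the same conclusion holds.

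In the transition graph of $\mu_n$, the weakly connected component of $x_{i-1,N-1}$ has a single cycle, of length two. It is therefore bipartite. Give cost error $+\xi$ to the class containing $x_{i-1,N-1}$ and $-\xi$ to the other class, which contains both heads of block $i$. Do this in each of the $m$ targeted copies, and give error zero to all other states. The resulting vector satisfies $P_{\mu_n}e=-e$.

At each targeted head, this error favors looping by $2q\xi=1+\eta$, so both heads switch to looping. No margin changes by more than $1+\eta<2$. By Step 2, the only other decisions that could change are at linking heads of a block $i'\ne i$ in the same copy.

- If $i'>i$, then $y\le(i-1)H\le(i'-2)H$, so the margin is at least $2$.
- If $i'<i$, then both possible successors of the head lead to the root or to a cycle in a block before $i'$. They lie outside the chosen component and have error zero.

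A strike therefore sets the targeted blocks to age $1$ and increases all other ages by one. This proves the invariant.

*Step 6: The running time.* By the invariant, some block is unhealed in every round $n\le t_*+N$, and all blocks are healed in the next round. Thus $\tau=t_*+N+1$. None of the rounds $t_*+g,\dots,t_*+N$ is strong, so $\tau\ge W_{N-g+1}(\beta)$. If $g=1$, the strikes are exactly the strong rounds, and equality holds.

For $n<\tau$, take the first non-linking position in an unhealed copy. Its cost is at least $(1-\eta)H\ge9$, while its link leads to a state of cost $0$. The Bellman residual there has magnitude at least $9-2\xi>\epsilon$. Hence $\nu\ge\tau$. ■

Theorem 1 needs $H$ to be large compared with $N$. The next construction applies to every discount factor.

*Theorem 2:* Let $N\ge1$, $T\ge2$, and $1\le d\le K$ be integers, and put $\Gamma=32(N+T)(2/q)^{N+T+1}$. Suppose that
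$$q^K<\theta\le q^d/(4\Gamma).$$
There is a two-action MDP with $2N+(d+2)T$ states and $\delta/(4qRH)=\theta$ on which exact policy iteration needs at most $N$ improvements. For a suitable initialization and adversary, every sample path satisfies
$$\min\{\tau,\nu\}\ge\min\{T,\ W_N(\beta_d(\Gamma\theta))\}.$$

*Proof:* Put
$$c=\frac q2,\quad \gamma=\frac{c^{N-1}}2,\quad v_0=\frac{\gamma}{16\theta},\quad R=\frac{2v_0}{H},\quad \xi=\frac{N+T}{c},\quad D=c^{T+1}v_0.$$
Then $\xi/D=\Gamma\theta$, so $v_0\ge D\ge4\xi q^{-d}$. Also $\xi\ge6$. Define $v_j=c(v_{j-1}+\gamma)$ for $1\le j\le T$. These numbers satisfy $8\xi\le D/c\le v_j\le v_0$.

Away from $s^\circ$, rewards are the negatives of costs. There is an absorbing root $x_0=y_0$ of zero cost, and there are decision states $y_1,\dots,y_{N-1}$ and $x_1,\dots,x_T$. Each decision state can link at zero cost or quit.

- Linking moves $y_j$ to $y_{j-1}$. It moves $x_j$ to $x_{j-1}$ or $y_{N-1}$ with equal probabilities.
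- Quitting leads to a private absorbing state. It has a constant cost per step, with discounted total $c^j$ at $y_j$ and $v_j$ at $x_j$.

Each $x_j$ has a delay line of length $d$. All discounted costs lie in $[0,v_0]$, so the numerical hypotheses of Lemma 2 hold with $x=\Gamma\theta$.

Fix a policy. If no earlier $y$-state quits, then linking wins at $y_j$ by $c^j$. Otherwise linking costs at least $qc^{j-1}=2c^j$, and quitting wins by at least $c^j$. The cost $G$ of $y_{N-1}$ is zero if all $y$-states link, and lies in $[2\gamma,1]$ otherwise.

If no $x$-state before $x_j$ quits, then linking at $x_j$ costs at most $1$ and wins by at least $8\xi-1$. Otherwise let $x_l$ be the last one that quits. By the recursion for $v_j$, the cost of linking minus the cost of quitting is
$$(G-\gamma)(c+c^2+\cdots+c^{j-l}). \tag{9}$$
Thus $\delta=c\gamma$, attained when $G=0$ and $j=l+1$, and this gives $\delta/(4qRH)=\theta$. After $N-1$ exact improvements all $y$-states link. By (9), one more improvement gives the optimal policy, which links everywhere.

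To define the attack, order the decision states as $y_1,\dots,y_{N-1},x_1,\dots,x_T$. Give the private absorbing state of the $l$-th one the cost error $-l/c$, and give the root and $s^\circ$ error zero. Extend this to the transient states by $e=P_\mu e$. Then $\|e\|\le\xi$.

At the $l$-th decision state, this error lowers the cost of quitting by $2l\le\xi$ and lowers the cost of linking by an amount in $[0,2(l-1)]$. Linking has true advantage at most $1$ at every $y$-state and in (9), so all those states quit. An $x$-state with no earlier quitting $x$-state still links.

Start from the policy that quits everywhere, and apply Lemma 2 in each round. For $n<\min\{T,W_N\}$, we claim that $\mu_n$ links exactly $x_1,\dots,x_n$ and $y_1,\dots,y_j$, where $j\le N-1$ is the length of the current run of non-strong rounds. A strong round resets $j$ to zero and links $x_{n+1}$. A non-strong round is accurate. If $j<N-1$, then $G\ge2\gamma$, so it adds only $y_{j+1}$ and $x_{n+1}$. If $j=N-1$, it completes a run of length $N$.

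The induction also supplies (6). For $n\ge1$, the cost of $x_n$ falls from $v_n$ under $\mu_{n-1}$ to at most $1$ under $\mu_n$. The previous round ended with error at most $\xi$ away from $s^\circ$. The initial error on the delay line of $x_n$ therefore has magnitude at least $q(D/c-\xi-1)\ge D$.

In all these rounds $x_{n+1}$ quits, so $\mu_n$ is not optimal. The residual at $x_{n+1}$ has magnitude at least $8\xi-1-2\xi>1>\epsilon$, so the method does not stop. ■

We now compare the two constructions with Lemma 1. Fix $p$ and consider two regimes.

- **Regime A:** $q$ and $Q$ are fixed, and $\theta\to0$.
- **Regime B:** $q\to1$, $Q=q^{-\omega}$, and $\theta=1/(2q(mH+4))$, where $m\ge1$ is a fixed integer and $0\le\omega<p/(1-p)$ is fixed.

In Regime B, the ratio $\delta/R$ tends to the constant $2/m$, and $Q=1$ is allowed. Let $\Psi_N$ be the supremum of $\mathbb E[\tau]$ over all MDPs with the given $q$, $\theta$, and $N$, all initializations, and all adversaries. Let $\Phi$ be the standard normal distribution function.

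*Corollary 1:* In either regime, if $N$ is fixed and $z_K\to z\in\mathbb R$, then
$$\Psi_N\ \longrightarrow\ F_N(\Phi(-z))=\sum_{j=1}^N\Phi(z)^{-j}.$$

*Proof:* In both regimes, $S_k=b^{-1}\sum_{i\le k}\log B_i$ is a random walk with a fixed step distribution and negative drift. Since $z_K$ is bounded, $K\to\infty$ and $\lambda K\sim\log(1/\theta)$. The central limit theorem gives $\alpha\to\Phi(-z)$, and Lemma 1 gives the upper bound.

We have $\log u_K=b(S_K-\max_{0\le j\le K}S_j)$, and the supremum of the whole walk is almost surely finite. Together with (5), this yields
$$\beta_d(x)\to\Phi(-z)\quad\text{whenever } d\to\infty\text{ and }\log(x/\theta)=o(\sigma\sqrt K). \tag{10}$$
Moreover, $q^K<\theta$ for large $K$, because
$$K\log(1/q)-\log(1/\theta)=(1-p)bK+z_K\sigma\sqrt K.$$

In Regime A, apply Theorem 2 with $T$ fixed and $d=\lfloor\sqrt K\rfloor$. Use (10), and then let $T\to\infty$.

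In Regime B, $b=\Theta(1/H)$, $K=\Theta(H\log H)$, and $\sigma\sqrt K=\Theta(\sqrt{(\log H)/H})$. Thus $\eta=o(\sigma\sqrt K)$, and this remains true if $N=O(\sqrt H)$. Apply Theorem 1 with $g=1$ and $d=\lfloor H/2\rfloor$, and use (10). ■

At the least depth satisfying (3), we have $z_K\to z(a)$. In these regimes, then, the only possible improvement of (1) as a bound on $\mathbb E[\tau]$ is to replace Hoeffding's estimate $a$ by the Gaussian tail $\Phi(-z(a))$. For $p=1/2$, this tail is asymptotic to $a/\sqrt{4\pi\log(1/a)}$ as $a\to0$. The exponential growth already appears on small instances.

*Corollary 2:* Fix $a\in(0,1)$. In Regime B, let $H=N^2$ with $N\to\infty$, and let $K=O(N^2\log N)$ be the least depth satisfying (3). There are deterministic two-action MDPs with $\delta=1$ and $R=m/2+o(1)$, solved by exact policy iteration within $N$ improvements, such that for a suitable initialization and adversary:

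1. with $O(N^2\log N)$ states, $\nu\ge\tau$ and $\mathbb E[\tau]=\Phi(z(a))^{-(1+o(1))N}$, which is the largest possible exponential rate;
2. with $O(N)$ states, $\nu\ge\tau\ge e^{\Omega(N)}$ with probability $1-e^{-\Omega(N)}$.

*Proof:* For the first claim, take $g=1$ and $d=\lceil\log N\rceil$ in Theorem 1. As in the preceding proof, $\alpha$ and $\beta$ both tend to $\Phi(-z(a))$. The claim follows from (1) and Lemma 1.

For the second claim, take $g=\lceil N/2\rceil$ and a constant $d$ with $4p^d<\Phi(-z(a))$. Since $\mathbb P\{u_K\ge(1+5\eta)\theta\}\to\Phi(-z(a))$, inequality (5) keeps $\beta$ bounded away from zero. Now apply (4) with run length $N-g+1\ge N/2$. ■

The depth threshold of [2] contains $\log(1/\theta)=\log(4qRH/\delta)$. The next result shows that the constant $4$ cannot be reduced.

*Corollary 3:* In Regime B, let $K=\lceil\log(\kappa/\theta)/\lambda\rceil$ with $\kappa>0$ fixed. If $\kappa>1$, then $\Psi_N\le N+o(1)$ for every fixed $N$. If $\kappa<1$, then $\Psi_1\ge\exp(\Omega(H/\log H))$.

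*Proof:* Here $Kb^2=O((\log H)/H)$. If $\kappa>1$, Hoeffding's inequality gives $\alpha\le\exp(-2\log^2\kappa/(Kb^2))\to0$, and Lemma 1 applies.

If $\kappa<1$, use Theorem 1 with $N=g=1$ and $d=\lfloor H/2\rfloor$. The condition $q^K<\theta$ holds for large $H$, because $\log(1/q)/\lambda$ is a constant greater than one. Put $x=(1+5\eta)\theta$. For large $H$, the logarithm of each product $B_{j+1}\cdots B_K$ has mean at least $-\lambda K\ge\log x+\frac12\log(1/\kappa)$. Hoeffding's inequality and a union bound give
$$1-\beta\le K\exp\left(-\frac{\log^2\kappa}{2Kb^2}\right)+2p^d=\exp(-\Omega(H/\log H)).$$
Finally, $\mathbb E[\tau]=1/(1-\beta)$. ■

Corollary 2 lets the discount factor approach one. When it is fixed, the delay obeys a second bound that does not grow with $N$.

*Theorem 3:* Fix $p$, $q$, $Q$, and $a\in(0,1)$, with $\lambda>0$.

1. For all sufficiently large $K$, every MDP satisfying (3), and every adversary, with probability at least $1-3/K$,
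$$\max\{\tau,\nu\}\le N+Hb\sqrt{K\log K}+2H+2.$$
2. Let $\theta\to0$, let $K$ be the least depth satisfying (3), and let $T\to\infty$ be an integer with $T=o(\sqrt K)$. There are MDPs with $N=O(\log T)$, initializations, and adversaries for which $\min\{\tau,\nu\}\ge T$ with probability tending to one.

*Proof:* Put $\theta_0=e^{-\lambda K}$, so that $q^K<\theta_0\le\theta$. A nonoptimal policy has loss at least $\delta$, while $n$ exact improvements leave loss at most $2RHq^n$. We may therefore assume $N\le K+1$.

Put $s=b\sqrt{K\log K}$. By Hoeffding's inequality, a round has $B_1\cdots B_K>\theta_0e^s$ with probability at most $K^{-2}$. With probability at least $1-3/K$, this happens in none of the rounds $0,\dots,2K$. We work on that event, so each of these rounds ends with error at most $E=2RH\theta_0e^s$.

Let $\Delta_n=\|V^*-V^{\mu_n}\|$. The standard estimate for approximate policy iteration [5, Section 6.2] states that an evaluation error of at most $E$ gives $\Delta_{n+1}\le q\Delta_n+2qHE$. Hence $\Delta_n\le2RHq^n+2H^2E$. Round $n+1$ therefore starts with error at most
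$$q(E+\Delta_n)+\Delta_{n+1}\le4RHq^n+5H^2E,$$
and, if $n<2K$, it ends with error at most
$$2RH\theta_0\left(2q^ne^s+5H^2\theta_0e^{2s}\right).$$
The second term in parentheses is less than $1/2$ for large $K$. The first is at most $1/2$ once $n\ge n_1=\lceil H(s+\log4)\rceil$. For large $K$ we have $n_1+N+1\le2K$, so rounds $n_1+1,\dots,n_1+N+1$ are all accurate. The proof of Lemma 1 gives $\max\{\tau,\nu\}\le n_1+N+1$, which proves the first claim.

For the second claim, apply Theorem 2 with $d=\lfloor\sqrt K\rfloor$ and $N=\lceil C\log T\rceil$. Since $\log\Gamma=o(\sqrt K)$, its hypotheses hold for large $K$, and (10) gives $\beta_d(\Gamma\theta)\to\Phi(-z(a))>0$. For a sufficiently large constant $C$, inequality (4) shows that $\mathbb P\{W_N\le T\}\to0$. ■

## IV. Numerical Example

The figures below are calculated from the proved bounds and are not simulations. Take $p=1/2$ and $Q=1$, so that an attacked step cannot enlarge the error. Then $u_K=q^X$, where $X$ is the binomial number of honest steps in a round. We use Theorem 1 with $m=8$, $g=1$, and $d=20$.

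First let $N=10$ and $H=10^4$. The MDP has at most $8{,}280$ states, and the critical depth $\log(1/\theta)/\lambda$ is about $239{,}646$.

- At $K=242{,}000$, the event $q^X\ge\theta$ requires $X\le119{,}900$. Hoeffding's inequality gives $\alpha\le e^{-10}$. Thus $\mathbb E[\tau]<10.01$ on every MDP with these parameters.
- At $K=237{,}000$, the event $X\le119{,}300$ implies $u_K\ge(1+5\eta)\theta$. Hoeffding's inequality gives $1-\beta<0.005$. Thus $\mathbb E[\tau]>10^{23}$ on the constructed MDP.

The two depths differ by about two percent.

For a slow instance that satisfies the hypothesis of [2], let $N=200$, $H=10^8$, and $a=1/2$. The least depth allowed by (3) is about $4.24\times10^9$, and $z(a)\approx1.177$. The factor $1+5\eta$ moves the threshold for $X$ by at most $10^4$, which is about $0.307$ standard deviations. The Berry–Esseen theorem then gives $\beta>0.068$. The attacked method needs more than $10^7$ rounds on average, whereas exact policy iteration needs at most $200$ improvements.

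## V. Conclusion and Future Work

We showed that the waiting-time argument of [2] describes the true worst case of attacked modified policy iteration at the critical depth, in the two regimes studied here. For discount and expansion factors near one and a fixed confidence parameter $a$, the least admissible depth permits a delay that is exponential in the number of states. Avoiding this delay requires $a$ to decrease with $N$, and by (1) the choice $a=O(1/N)$ suffices. For fixed discount and attack parameters, the delay is also at most $O(\sqrt{K\log K})$ with high probability.

Two questions remain open. One is whether the logarithmic factor in Theorem 3 is necessary. The other is whether the sharp exponential rate of Corollary 2 can be attained with $O(N)$ states.
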